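\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{\bf A Short Proof of Bayes Factor Consistency for the One-way Random Effects Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Sun determined when their closed-form Bayes factor for the balanced one-way random effects model is consistent, as the number of units, the size of each unit, or both increase. We give a short proof of their whole theorem. The Bayes factor is written exactly in terms of one beta pivot and its density, and two one-line integrals show that the density factor is negligible. This yields a single expansion, valid under both hypotheses and in all three scenarios, from which every assertion can be read off. Stirling's formula is not used, and the only limit theorem needed is the weak law of large numbers. With the central limit theorem, the same expansion also settles the boundary of the inconsistency region.
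\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $r\ge2$ measurements are taken on each of $p\ge2$ units, according to the model
\begin{equation}\label{model}
y_{ij}=\mu+a_i+\varepsilon_{ij},\qquad 1\le i\le p,\quad 1\le j\le r,
\end{equation}
in which all the variables $a_i\sim N(0,\sigma_a^2)$ and $\varepsilon_{ij}\sim N(0,\sigma^2)$ are independent and $\sigma^2>0$. Put $n=pr$ and $\tau=\sigma_a^2/\sigma^2$. Deciding whether the units differ amounts to choosing between
\[
M_0:\tau=0\qquad\mbox{and}\qquad M_1:\tau>0.
\]
The Bayes factor $BF_{10}$ is the marginal density of the data under $M_1$ divided by that under $M_0$. It is called consistent under $M_0$ if $BF_{10}\to0$ in probability, and consistent under $M_1$ if $BF_{10}\to\infty$ in probability. The parameters are held fixed, and the design grows in one of three ways.

\medskip
\noindent{\bf Scenario 1}\quad $r\to\infty$ with $p$ fixed.

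\noindent{\bf Scenario 2}\quad $p\to\infty$ with $r$ fixed.

\noindent{\bf Scenario 3}\quad $p\to\infty$ and $r\to\infty$, at arbitrary relative rates.
\medskip

Consistency in this model was studied by \citet{GS} for intrinsic and divergence-based priors, and by \citet{KWL} for integral priors. Our subject is the theorem of \citet{WS}. They obtained a closed-form Bayes factor from a Pearson type VI prior, and showed that it is consistent except in Scenario 2, where small positive values of $\tau$ go undetected. The same formula and threshold had been found for fixed effects by \citet{M}, using the prior of \citet{MG}. There are extensions to unbalanced fixed effects designs \citep{WSu} and to nonnested regressions \citep{WM}. Inconsistency regions for other priors are given by \citet{MGC} and \citet{MST}.

The proofs that we know for the closed-form Bayes factor share one plan. The gamma functions are expanded by Stirling's formula, a limit is found for a ratio of sums of squares, and the two are combined regime by regime. In \citet{WS} this takes three limit lemmas, three expansions of the gamma factor, and six calculations, one for each scenario and hypothesis. Much of the work goes into exponential factors that cancel in the end.

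We make that cancellation exactly, before taking any limit. The argument differs from the earlier ones in two respects.
\begin{itemize}
\item[(i)] It uses a pivot whose beta distribution is the same for every $\tau\ge0$. One calculation therefore serves both hypotheses.
\item[(ii)] The gamma functions that involve $r$ are absorbed into the density of this pivot and are never estimated. The density is controlled by two elementary inequalities that hold for all $p$ and $r$, so one calculation also serves all three scenarios.
\end{itemize}
The tools have familiar sources. The beta law of a ratio of sums of squares is classical, and Bayes factors were expressed through densities of test statistics by \citet{J}. Trading a normalizing constant for a density ordinate is the idea behind the identity of \citet{C}, which \citet{CK} apply to consistency. Their ordinate is a posterior density, while ours is a sampling density. The lower bound in Lemma~\ref{lem:density} is the usual typical-set estimate of information theory. Our contribution is to combine these tools into a proof of the theorem.

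Section~\ref{sec:bf} recalls the Bayes factor, and Section~\ref{sec:cons} states the theorem together with the expansion behind it. Section~\ref{sec:num} compares the limits with published simulations, and Section~\ref{sec:conc} concludes. The Appendix contains all proofs. None of them relies on a result from the papers cited above.

\section{Bayes factor}\label{sec:bf}

Write $\bar y_{i\cdot}$ for the unit means and $\bar y_{\cdot\cdot}$ for the grand mean, and set
\[
W_H=r\sum_i(\bar y_{i\cdot}-\bar y_{\cdot\cdot})^2,\qquad
W_E=\sum_{i,j}(y_{ij}-\bar y_{i\cdot})^2,\qquad W_T=W_H+W_E.
\]
Half the degrees of freedom of $W_H$ and of $W_E$ are denoted by
\[
k=\frac{p-1}{2}\ge\frac12,\qquad m=\frac{p(r-1)}{2}\ge1.
\]
Following \citet{WS}, give $(\mu,\sigma^2)$ the prior $d\mu\,d\sigma^2/\sigma^2$ in both models. Under $M_1$, let $\tau$ independently have the Pearson type VI density
\begin{equation}\label{prior}
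\pi(\tau)=\frac{r(r\tau)^{\beta}(1+r\tau)^{-\alpha-\beta-2}}{B(\alpha+1,\beta+1)},
\qquad \beta=m-\alpha-2,
\end{equation}
where $B$ is the beta function and $\alpha>-1$ is any fixed number. This prior is proper when $m>\alpha+1$. Since $m\ge n/4$, that is eventually the case in every scenario.

\begin{theorem}[\citealp{WS}]\label{thm:closed}
For these priors and $m>\alpha+1$,
\begin{equation}\label{BF}
BF_{10}=\frac{B(k,m)}{B(k,\alpha+1)}\Bigl(\frac{W_T}{W_E}\Bigr)^{m-\alpha-1}.
\end{equation}
\end{theorem}

Wang and Sun write the constant as $\Gamma(k+\alpha+1)\Gamma(m)/\{\Gamma(k+m)\Gamma(\alpha+1)\}$, which is the same number. For completeness, \eqref{BF} is derived at the end of the Appendix.

\section{Model selection consistency}\label{sec:cons}

The result to be proved is Theorem 2 of their paper.

\begin{theorem}[\citealp{WS}]\label{thm:main}
Fix $\alpha>-1$ and let $h(r)=r^{1/(r-1)}-1$. In the model \eqref{model}, the Bayes factor \eqref{BF} behaves as follows.
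\begin{itemize}
\item[(a)] In Scenario 1 it is consistent under $M_0$ and under $M_1$.
\item[(b)] In Scenario 2 it is consistent under $M_0$, and under $M_1$ if $\tau>h(r)$. If $0<\tau<h(r)$, it tends to $0$ in probability and so is inconsistent.
\item[(c)] In Scenario 3 it is consistent under $M_0$ and under $M_1$.
\end{itemize}
\end{theorem}

The proof in the Appendix shows that, in every scenario and for every $\tau\ge0$,
\begin{equation}\label{expansion}
\log BF_{10}=m\log(1+\tau Z)+k\log(Z/r)+O_P(\log p).
\end{equation}
Here $Z$ is a pivot that stays away from $0$ and $\infty$ in probability, and tends to $1$ when $p\to\infty$. Thus, for large $p$, each unit contributes about $\frac12(r-1)\log(1+\tau)$ in favor of $M_1$ and is charged $\frac12\log r$. These two amounts are equal precisely at $\tau=h(r)$.

Theorem~\ref{thm:main} says nothing about that value of $\tau$, but \eqref{expansion} is accurate enough to cover it. The following supplement plays no part in the proof of the theorem.

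\begin{proposition}\label{prop:boundary}
In Scenario 2 with $\tau=h(r)$,
\[
\frac{\log BF_{10}}{\sqrt p}\ \stackrel{d}{\longrightarrow}\
N\biggl(0,\ \frac{r-1}{2r}\Bigl(\frac{1+r\tau}{1+\tau}\Bigr)^2\biggr).
\]
In particular $P(BF_{10}>c)\to1/2$ for every $c>0$, and the Bayes factor is inconsistent.
\end{proposition}

\section{Numerical results}\label{sec:num}

No new simulations were run for this note. Table~\ref{tab} sets the limits of $P(BF_{10}>1)$ in Scenario 2 beside frequencies taken from Table 2 of \citet{WS}. The column $\tau=1=h(2)$ was interpreted there as slow convergence of the Bayes factor to zero. Proposition~\ref{prop:boundary} shows that these frequencies are in fact already close to their limit.

\begin{table}[htbp]
\centering
\begin{tabular}{ccccc}
\hline\hline
$p$ & $\tau=0$ & $\tau=0.5$ & $\tau=1$ & $\tau=2$\\ \hline
10 & 0.050 & 0.266 & 0.495 & 0.768\\
100 & 0.000 & 0.025 & 0.500 & 0.996\\
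500 & 0.000 & 0.000 & 0.494 & 1.000\\ \hline
limit & $0$ & $0$ & $1/2$ & $1$\\ \hline\hline
\end{tabular}
\caption{Frequency of selecting $M_1$ in the simulations of Wang and Sun, for $r=2$ and $\alpha=-1/2$, and its limit as $p\to\infty$.}
\label{tab}
\end{table}

\section{Concluding remarks}\label{sec:conc}

The six cases of the consistency theorem follow from one identity, equation \eqref{identity} below, and the boundary case comes from the same source. The scenarios can be handled together because the error bound in \eqref{expansion} does not grow with $r$. Balance and normality are what provide an exact beta pivot, and we make no claim about unbalanced designs.

\section{Appendix}\label{sec:app}

The unit means are independent $N(\mu,\sigma^2(1+r\tau)/r)$ variables. They are independent of the within-unit deviations, which involve only the errors. Hence, for every $\tau\ge0$,
\[
X_H=\frac{W_H}{\sigma^2(1+r\tau)}\sim\chi^2_{p-1}
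\qquad\mbox{and}\qquad
X_E=\frac{W_E}{\sigma^2}\sim\chi^2_{n-p}
\]
are independent. The pivot $V=X_H/(X_H+X_E)$ therefore has the beta density
\[
f(v)=\frac{v^{k-1}(1-v)^{m-1}}{B(k,m)},\qquad 0<v<1.
\]
Put $Z=rV$. Limits and $O_P$ terms refer to an arbitrary sequence of designs following one of the three scenarios. Random variables converge in probability unless stated otherwise.

\begin{lemma}\label{lem:lln}
Both $\log Z$ and $\log(1-V)$ are $O_P(1)$. If $p\to\infty$, then $Z\to1$.
\end{lemma}

\begin{proof}
We have $Z=(X_H/p)\big/\{(X_H+X_E)/n\}$. The denominator tends to $1$ by the law of large numbers. So does the numerator if $p\to\infty$, and otherwise it has a fixed distribution on $(0,\infty)$. This proves the claims about $Z$. It follows that $V=Z/r$ tends to $0$ if $r\to\infty$, and to $1/r\le1/2$ if $r$ is fixed.
\end{proof}

\begin{lemma}\label{lem:density}
$\log\{Vf(V)\}=O_P(\log p)$.
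\end{lemma}

\begin{proof}
Since $m\ge1$, the function $f(u)/u^{k-1}$ is nonincreasing. Thus, for $0<v<1$,
\[
1\ \ge\ \int_0^v f(u)\,du\ \ge\ f(v)\int_0^v(u/v)^{k-1}\,du\ =\ \frac{vf(v)}{k},
\]
and so $Vf(V)\le k<p$. In the other direction, for any $\epsilon,L>0$,
\[
P\bigl\{Vf(V)\le\epsilon,\ |\log Z|\le L\bigr\}\ \le\
\int_{e^{-L}/r}^{e^{L}/r}\frac{\epsilon}{v}\,dv\ =\ 2L\epsilon.
\]
Take $L$ large, using Lemma~\ref{lem:lln}, and then $\epsilon$ small. This gives $1/\{Vf(V)\}=O_P(1)$. As $\log p\ge\log2$, the two bounds prove the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
By the definitions of $V$ and $f$,
\[
\frac{W_T}{W_E}=\frac{1+\tau Z}{1-V},\qquad
B(k,m)=\frac{V^k(1-V)^{m-1}}{Vf(V)}.
\]
When these are inserted in \eqref{BF}, the large powers of $1-V$ cancel and leave
\begin{equation}\label{identity}
BF_{10}=(1+\tau Z)^m\Bigl(\frac Zr\Bigr)^{k}\times
\frac{(1-V)^{\alpha}}{(1+\tau Z)^{\alpha+1}}\times
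\frac1{Vf(V)}\times\frac1{B(k,\alpha+1)}.
\end{equation}
Each of the last three factors has logarithm $O_P(\log p)$. For the first two, this follows from Lemmas~\ref{lem:lln} and \ref{lem:density}. The third is free of $r$, and it is multiplied by $1+(\alpha+1)/k$ when $k$ increases by one. Starting from $k=1/2$ or $k=1$ and summing, we find that its logarithm is $O(\sum_{j\le p}1/j)=O(\log p)$. This proves \eqref{expansion}. Dividing by $k$, we obtain
\begin{equation}\label{final}
\frac{\log BF_{10}}{k}=\frac{p}{p-1}\,(r-1)\log(1+\tau Z)-\log r+\log Z
+O_P\Bigl(\frac{\log p}{p}\Bigr).
\end{equation}

(a) and (c). Here $r\to\infty$, and the last two terms of \eqref{final} are $O_P(1)$. If $\tau=0$, the right side is $-\log r+O_P(1)$, which tends to $-\infty$. If $\tau>0$, it tends to $+\infty$, because $Z$ is bounded away from $0$ in probability and $(\log r)/(r-1)\to0$. Since $k\ge1/2$, the same limits hold for $\log BF_{10}$.

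(b). Here $r$ is fixed, $k\to\infty$ and $Z\to1$. The right side of \eqref{final} tends to
\[
(r-1)\log(1+\tau)-\log r,
\]
which is negative for $0\le\tau<h(r)$ and positive for $\tau>h(r)$. Hence $BF_{10}\to0$ in the first case and $BF_{10}\to\infty$ in the second.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:boundary}]
Let $\phi(z)=(r-1)\log(1+\tau z)+\log(z/r)$. For fixed $r$, \eqref{expansion} reads $\log BF_{10}=p\,\phi(Z)/2+O_P(\log p)$. At $\tau=h(r)$ we have $\phi(1)=0$ and $\phi'(1)=(1+r\tau)/(1+\tau)$. Moreover,
\[
\sqrt p\,(Z-1)=\frac{\{(r-1)X_H-X_E\}/\sqrt p}{(X_H+X_E)/p}
\ \stackrel{d}{\longrightarrow}\ N\Bigl(0,\frac{2(r-1)}{r}\Bigr).
\]
Indeed, the numerator converges in distribution to $N(0,2r(r-1))$ by the central limit theorem, and the denominator tends to $r$. The delta method now gives the result.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:closed}]
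This is the standard calculation; compare \citet{GS} and \citet{M}. Put $t=r\tau$. The covariance matrix of one unit has eigenvalue $\sigma^2(1+t)$ on constant vectors and $\sigma^2$ on their orthogonal complement. The likelihood is thus proportional to
\[
\sigma^{-n}(1+t)^{-p/2}\exp\biggl[-\frac1{2\sigma^2}
\Bigl\{W_E+\frac{W_H+n(\bar y_{\cdot\cdot}-\mu)^2}{1+t}\Bigr\}\biggr].
\]
Its integral against $d\mu\,d\sigma^2/\sigma^2$ is $(1+t)^m(W_T+tW_E)^{-k-m}$, up to a constant free of $t$. Under $M_0$ we have $t=0$. Under $M_1$, by \eqref{prior}, $t$ has density $t^\beta(1+t)^{-m}/B(\alpha+1,\beta+1)$. Therefore
\begin{align*}
BF_{10}&=\frac1{B(\alpha+1,\beta+1)}\int_0^\infty t^\beta
\Bigl(1+t\,\frac{W_E}{W_T}\Bigr)^{-k-m}dt\\
&=\frac{B(k+\alpha+1,\beta+1)}{B(\alpha+1,\beta+1)}\Bigl(\frac{W_T}{W_E}\Bigr)^{\beta+1}.
\end{align*}
Since $\beta+1=m-\alpha-1$, the constant equals $\Gamma(k+\alpha+1)\Gamma(m)/\{\Gamma(k+m)\Gamma(\alpha+1)\}$, and \eqref{BF} follows.
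\end{proof}

\end{document}
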